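# The Cost of Enumerating a Preference Lattice in a Fixed Order in Nonconvex Multi-Objective Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based methods for multi-objective bilevel optimization, such as MOMEHA of Jiang and Huang (2026), explore a Pareto front by solving one smooth Tchebycheff problem for each vector in a list. Their guarantees concern a single preference and leave open how much work can be shared along the list. We answer this for the simplex lattice of mesh $1/n$, kept away from the boundary. We assume $m$ smooth objectives, a smooth nonconvex lower level, exact gradients, and a start that is stationary for the lower level.

With nested loops over the lattice and warm starts from an archive, MOMEHA reaches Moreau gap $\varepsilon_c$ and residual $\varepsilon_s$ for all $\Theta(n^{m-1})$ preferences in
$$O\big(n^{\,m-3+2^{2-m}}\,\varepsilon_c^{-1}\varepsilon_s^{-2}\big)$$
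queries, plus a constant per preference. We prove a matching lower bound for every fixed order and every $m\ge2$. It applies in high dimension, for $\varepsilon_s$ polynomially small in $1/n$, to deterministic or zero-respecting methods whose only upper-level gradient is that of the current scalarization. The main tool is a sharp bound on how often a martingale can meet a prescribed sequence of distinct lattice points.

## 1 Introduction

Multi-objective optimization looks for a range of trade-offs among conflicting criteria. A common way to obtain them is to list preference vectors on a regular lattice (Das and Dennis, 1998) and minimize a scalarized objective for each. When the criteria depend on a trained model, the problem has two levels:
$$\min_{x,y}\ [f_i(x,y)]_{i=1}^m\qquad\text{s.t.}\qquad y\in\arg\min_\theta g(x,\theta).\tag{1}$$

Several recent methods for (1) follow this plan. Zhang et al. (2026) gave a weighted Chebyshev penalty method for convex lower levels. Jiang and Huang (2026) then treated nonconvex lower levels with MOMEHA, which combines the Moreau gap with smooth Tchebycheff (STCH) scalarization. If the penalty values stay bounded along the trajectory, MOMEHA brings both the gap and the residual to $O(T^{-1/3})$ in $T$ iterations.

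This guarantee is for one preference, so it charges $K$ full runs for a list of $K$ preferences. Neighboring preferences give similar problems, and warm starts should save work. Without convexity, however, a small change of preference can send the iterates far away. We determine the possible saving, which Table 1 summarizes.

| Order and warm start | Bound | General $m$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|---|
| Independent runs | upper | $n^{m-1}$ | $K$ | $K$ | $K$ |
| Nested loops with archive (Theorem 1) | upper | $n^{m-3+2^{2-m}}$ | $1$ | $K^{1/4}$ | $K^{5/12}$ |
| Any fixed order, any warm start (Theorem 2) | lower | $n^{m-3+2^{2-m}}$ | $1$ | $K^{1/4}$ | $K^{5/12}$ |

*Table 1: Worst-case cost of $K=\Theta(n^{m-1})$ preferences, in units of one run ($\varepsilon_c^{-1}\varepsilon_s^{-2}$ queries), under the conditions of Corollary 3.*

This paper makes three contributions.

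1. We show that MOMEHA, run through the lattice in nested loops from a lower-level stationary start, costs $O(n^{m-3+2^{2-m}})$ runs and $O(1)$ further queries per preference.
2. We show that no other fixed order, warm start or solver improves this order of growth at high accuracy and in high dimension. The bound covers deterministic and zero-respecting methods that see all objective values, the gradient of $g$, and the gradient of the current scalarization.
3. We prove that a martingale confined to a cube of side $O(n)$ in $\mathbb R^d$ meets a prescribed sequence of distinct lattice points $O(n^{2-2^{1-d}})$ times in expectation. This is the source of the exponent.

## 2 Related Works

### 2.1 Multi-Objective Optimization

STCH is due to Lin et al. (2024). For strongly convex objectives, Bergou et al. (2020) bound the cost of following a grid of weights by Newton continuation. Lapucci et al. (2024) and Cristofari et al. (2025) give upper bounds for nonconvex front methods that do not prescribe preferences. Sampaio (2025) gives lower bounds for one Pareto stationary point. We found no published lower bound for a list of preferences that holds for every order.

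### 2.2 Bilevel Optimization

The Moreau reformulation comes from Gao et al. (2023), and MOMEHA extends the single-loop method of Liu et al. (2024). For one objective, Alcantara et al. (2026) reach KKT points of a fixed relaxation in $\tilde O(\epsilon^{-3})$ queries under a constraint qualification. Lower bounds such as those of Chen et al. (2025) and Gu et al. (2026) concern a single upper-level objective. Our instance uses the hard function and the rotation argument of Carmon et al. (2020) as components.

### 2.3 Martingales and Lattice Geometry

Bounds on the number of mean-preserving moves appear in the overhang problem (Paterson et al., 2009) and in controlled diffusion (Florescu et al., 2018). Their energy method suggested the planar case of our inequality. Our proof instead adapts the parabolic maximum principle of Krylov (1976) and Tso (1985), and combines it with an induction over lattice subspaces. The resulting recursion is analogous to the product inequalities of Averkov (2012) for lattice simplices.

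## 3 Preliminaries

### 3.1 Problem Setup

Write $z=(x,y)$ and $d=m-1\ge1$. Let $\Delta_{m-1}$ be the probability simplex. After shifting the reference values to zero, the STCH objective and its normalized weights are
$$F_w(z)=\frac1\mu\log\sum_i e^{\mu w_if_i(z)},\qquad \lambda_i(w,z)=\frac{w_ie^{\mu w_if_i(z)}}{\sum_j w_je^{\mu w_jf_j(z)}} .$$
Thus $\nabla F_w$ equals $\sum_i\lambda_i\nabla f_i$ times a factor in $[\min_iw_i,1]$.

The Moreau gap is
$$q(z)=g(z)-\min_\theta\Big\{g(x,\theta)+\tfrac1{2\gamma}\|\theta-y\|^2\Big\}.$$
Suppose $g$ is $L$-smooth and $\gamma<1/(2L)$. The inner problem is then $1/(2\gamma)$-strongly convex and $3/(2\gamma)$-smooth. Its minimizer $\theta^*(z)$ is Lipschitz, and
$$\nabla q(z)=\nabla g(x,y)-\nabla g(x,\theta^*),\qquad q(z)\ge\max\Big\{\frac{\gamma}{3}\|\nabla_yg(z)\|^2,\ \frac{\|y-\theta^*\|^2}{4\gamma}\Big\}.\tag{2}$$

Fix $0<\underline w<1/m$. The preference lattice is
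$$\mathcal W_n=\{w\in\Delta_{m-1}:\ nw\in\mathbb Z^m,\ \min_iw_i\ge\underline w\}.$$
We take $n$ large enough that $K=|\mathcal W_n|=\Theta(n^d)$. The *site* of a preference $w$ is the vector of the first $d$ coordinates of $nw$. It lies in $\{0,\dots,n\}^d$.

### 3.2 Related Concepts

**Definition 1 (Sequential Method).** Let $w^1,\dots,w^K$ be an ordering of $\mathcal W_n$. A sequential method runs in $K$ stages. A query at $z$ in stage $k$ returns
$$f_1(z),\dots,f_m(z),\quad g(z),\quad\nabla g(z),\quad\nabla F_{w^k}(z).$$
Stage $k$ ends with an output for $w^k$. The method chooses the length of each stage and remembers all answers.

**Definition 2 (Zero-Respecting Method).** A possibly randomized method is zero-respecting if each coordinate of $x$ stays zero, in queries and outputs, until some returned gradient is nonzero in that coordinate.

MOMEHA started at the origin satisfies both definitions. So do its variants with momentum, coordinatewise step sizes, line searches, or extrapolation from earlier solutions. The individual gradients $\nabla f_i$ are not returned. With them a method could work on any preference at any time, and the order would have no meaning.

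## 4 Our Method

We keep the MOMEHA iteration and change only how runs start and stop. For a state $\zeta=(x,y,\theta)$, a preference $w$ and a penalty $c$, one iteration is
$$\begin{aligned}
\theta^+&=\theta-\alpha_\theta d_\theta,& d_\theta&=\nabla_yg(x,\theta)+(\theta-y)/\gamma,\\
x^+&=x-\alpha_xd_x,& d_x&=c^{-1}\nabla_xF_w(x,y)+\nabla_xg(x,y)-\nabla_xg(x,\theta^+),\\
y^+&=y-\alpha_yd_y,& d_y&=c^{-1}\nabla_yF_w(x^+,y)+\nabla_yg(x^+,y)+(\theta^+-y)/\gamma .
\end{aligned}$$
Put $\Psi=\|d_\theta\|^2+\|d_x\|^2+\|d_y\|^2$. Archived states are compared by the score
$$\hat U_w(\zeta)=F_w(z)+c\big[g(z)-g(x,\theta)-\tfrac1{2\gamma}\|\theta-y\|^2\big],$$
which can be computed for any $w$ from stored function values.

**Algorithm 1 (Nested Loops with an Archive).** The constant $C_0$ and the step sizes come from Lemma 6.

1. Set $B=L+1+\mu^{-1}\log m$, $c=B/\varepsilon_c$ and $\Psi_*=\underline w^2\varepsilon_s^2/(C_0c^2)$. Archive $\zeta_0=0$.
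2. Order the sites lexicographically, with the first coordinate varying fastest.
3. In stage $k$, start from the archived state of least score $\hat U_{w^k}$. Iterate until an iteration has $\Psi\le\Psi_*$. Archive the state $\zeta_k$ produced by that iteration, with its function values, and output its $(x,y)$ part.

## 5 Theoretical Analysis

**Assumption 1 (Upper-Level Range).** Each $f_i$ is positive, and $f_i(0)\le L$.

**Assumption 2 (Smoothness).** We have $\|\nabla f_i\|\le L$, the gradients $\nabla f_i$ and $\nabla g$ are $L$-Lipschitz, and $0<\gamma<1/(2L)$.

**Assumption 3 (Stationary Start).** $\nabla_yg(0)=0$.

The first two quantify the assumptions of Jiang and Huang. The third takes the place of their bound along the trajectory. Constants may depend on $m,L,\gamma,\mu,\underline w$. They do not depend on $n$, the order, the tolerances or the dimensions.

### 5.1 Stationarity Measure

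**Definition 3.** A point $z$ is $(\varepsilon_c,\varepsilon_s)$-stationary for $w$ if $q(z)\le\varepsilon_c$ and, for some $p\ge0$,
$$\Big\|\sum_i\lambda_i(w,z)\nabla f_i(z)+p\nabla q(z)\Big\|\le\varepsilon_s .$$

This is the residual $H_{w,p}$ of Jiang and Huang at their dynamic tolerance $q(z)$. The multiplier may be arbitrarily large. An output of stage $k$ is *correct* if it is $(\varepsilon_c,\varepsilon_s)$-stationary for $w^k$.

### 5.2 Complexity Results

Below, $c_0>0$ is a sufficiently small constant.

**Theorem 1 (Nested Loops).** Under Assumptions 1–3, let $\varepsilon_c,\varepsilon_s\le c_0$. All outputs of Algorithm 1 are correct, and its number of queries is
$$O\big(K+n^{\,m-3+2^{2-m}}\varepsilon_c^{-1}\varepsilon_s^{-2}\big).$$

**Theorem 2 (Every Fixed Order).** Fix any ordering of $\mathcal W_n$. Let $\varepsilon_c\le c_0$ and $\varepsilon_s\le c_0K^{-3}n^{-4}$. There is an integer
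$$N\ge c_0\,n^{-2+2^{2-m}}\varepsilon_c^{-1}\varepsilon_s^{-2}$$
with the following properties.

(i) On some instance satisfying Assumptions 1–3, every zero-respecting sequential method makes at least $N$ queries in each stage whose output is correct.

(ii) Every deterministic sequential method that is correct on all instances satisfying Assumptions 1–3 makes at least $KN$ queries on one of them.

In these instances $y$ is a scalar, $g(x,\cdot)$ is coercive, and $x$ has dimension $O(K^2+KN)$.

**Corollary 3.** Under Assumptions 1–3 and for the tolerances of Theorem 2, the least worst-case number of queries, over all fixed orders and all deterministic sequential methods, is
$$\Theta\big(n^{\,m-3+2^{2-m}}\varepsilon_c^{-1}\varepsilon_s^{-2}\big).$$

The hard instance depends on the order. The following side result shows that this dependence is necessary when $m\ge3$.

**Proposition 4.** Assume the hypotheses of Theorem 1 and $m\ge3$. Run Algorithm 1 in the order in which a simple random walk on the grid $\{0,\dots,n\}^d$ first visits the sites. On each instance, the expected number of queries is $O(K+n^{m-3}(\log n)^2\varepsilon_c^{-1}\varepsilon_s^{-2})$.

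### 5.3 A Martingale Inequality

**Theorem 5.** For every $d$ there is a constant $A_d$ with the following property. Let $a_1,\dots,a_K\in\mathbb Z^d$ be distinct and deterministic. Let $X_1,\dots,X_K$ be an $\mathbb R^d$-valued martingale on a finite probability space. For $0<\epsilon\le1$,
$$\mathbb E\,\#\{k:X_k=a_k\}\le\epsilon\,\mathbb E\|X_K-X_1\|^2+A_d\,\epsilon^{1-2^d}.$$

When the variance is $O(n^2)$, the choice $\epsilon=n^{-2^{1-d}}$ gives $O(n^{2-2^{1-d}})$ meetings. Applied to the sites in their given order, this yields bounded objective vectors such that the $k$-th beats all earlier ones under $w^k$ by $\Omega(n^{-2+2^{1-d}})$. The instance of Theorem 2 forces a slow descent of that height in every stage. The exponent $2-2^{1-d}$ is sharp, since a smaller one would give a lower bound contradicting Theorem 1.

## 6 Conclusion

For sequential methods with exact gradients, nested loops with an archive are optimal up to constants among fixed orders of the preference lattice, at high accuracy and in high dimension. The lower bound does not cover access to the individual objective gradients. We also leave open lists that are not lattices, and the optimal dependence on gradient noise.

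## Appendix A: Proof Details for the Upper Bounds

### A.1 Auxiliary Lemmas

Define
$$U_w(\zeta)=F_w(z)+c\big[q(z)+(L^2+\gamma^{-2})\|\theta-\theta^*(z)\|^2\big].$$

**Lemma 6 (Jiang and Huang, 2026, Appendix C.1).** Under Assumptions 1–2 there are constant step sizes and a constant $C_0$ such that, for every $w\in\Delta_{m-1}$, every $c\ge1$ and every state,
$$U_w(\zeta^+)\le U_w(\zeta)-\frac{c\Psi}{C_0},\qquad \|\nabla F_w(z^+)+c\nabla q(z^+)\|^2\le C_0c^2\Psi,\qquad \|\theta^+-\theta^*(z^+)\|^2\le C_0\Psi.$$

The first two are their one-step estimates $\Psi_t\le C_\Psi(V_t-V_{t+1})$ and $D_t^2/c_t^2\le C_{\rm proxy}\Psi_t$ for a constant penalty. Their proofs do not use the initialization. The third follows from $\|\theta-\theta^*(z)\|\le2\gamma\|d_\theta\|$ and the Lipschitz continuity of $\theta^*$.

For $a\in\mathbb R^d$ let $w(a)=(a/n,\,1-\sum_ia_i/n)$, and let $a_k$ be the site of $w^k$. The formula for $F_w$ makes sense for all $w\in\mathbb R^m$. Define
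$$\Phi_k(a)=\min_{0\le j\le k}U_{w(a)}(\zeta_j),\qquad \Gamma_k=\Phi_{k-1}(a_k)-\Phi_k(a_k)\ge0 .$$

**Lemma 7.** Run Algorithm 1 in any order. Its outputs are correct, and it makes $O(K+\varepsilon_c^{-1}\varepsilon_s^{-2}\sum_k\Gamma_k)$ queries. Moreover $\Phi_k(a)=O(1)$ for $\|a\|=O(n)$. For every $a$ and every bounded random vector $V$,
$$\mathbb E\,\Phi_k(a+V)\le\Phi_k(a)+\frac{C\|\mathbb EV\|}{n}+\frac{C\,\mathbb E\|V\|^2}{n^2}.\tag{3}$$

*Proof.* Smoothness of the proximal problem gives $0\le U_w-\hat U_w\le Cc\|\theta-\theta^*\|^2$. By Lemma 6, on archived states this is at most some $e=O(c\Psi_*)$. We have $e\le1$ for small $c_0$. So stage $k$ starts at a state with
$$U_{w^k}\le\Phi_{k-1}(a_k)+e\le F_{w^k}(0)+1\le B.$$
Here $U_w(\zeta_0)=F_w(0)$ by Assumption 3.

Every iteration but the last lowers $U_{w^k}$ by at least $c\Psi_*/C_0=\Theta(\varepsilon_c\varepsilon_s^2)$. As $U_{w^k}>0$, the stage ends. Its total decrease is at most $\Gamma_k+e$, which gives the query bound.

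At the end, $U_{w^k}(\zeta_k)\le B$. Since $F_w\ge\max_iw_if_i>0$, the output has $q\le\varepsilon_c$ and $f_i\le B/\underline w$. Lemma 6 gives $\|\nabla F_{w^k}+c\nabla q\|\le\underline w\varepsilon_s$, so the output is correct.

The archived objective values and penalty terms are therefore bounded. Hence each function $a\mapsto U_{w(a)}(\zeta_j)$ is bounded for $\|a\|=O(n)$, and has gradient $O(1/n)$ and Hessian $O(1/n^2)$ everywhere. Taylor's theorem for the function attaining the minimum at $a$ gives (3). ∎

### A.2 Proof of Theorem 1

Let $\varrho=\lceil n^{2^{1-d}}\rceil$. By Lemma 7 it suffices to show $\sum_k\Gamma_k=O(n^{d-2}\varrho)$.

With $e_i$ the coordinate vectors, put
$$v_1=e_1,\qquad v_{i+1}=e_{i+1}-\varrho^{2^{i-1}}e_i\quad(1\le i<d),\qquad p_i=\varrho^{1-2^{i-1}}\quad(1\le i\le d).$$
Each $v_i$ is lexicographically positive. The sum $\sum_ip_iv_i$ telescopes to $p_de_d$, and $p_d\le\varrho/n$. Also $\sum_ip_i\|v_i\|^2\le2d\varrho$ and $1\le\sum_ip_i\le d$. Let $V=v_i$ with probability proportional to $p_i$. Then
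$$\|\mathbb EV\|\le\varrho/n,\qquad\mathbb E\|V\|^2\le2d\varrho,\qquad\Pr(V=e_1)\ge1/d,\qquad\|V\|=O(n).$$

For $a\in\mathbb Z^d$, let $k(a)$ count the sites that are lexicographically at most $a$. Set $\varphi(a)=\Phi_{k(a)}(a)$. Set $\Gamma(a_k)=\Gamma_k$, and $\Gamma(a)=0$ off the sites. Because $\Phi_k$ decreases with $k$,
$$\varphi(a+v_i)+\Gamma(a+v_i)\le\Phi_{k(a)}(a+v_i).$$
So (3) gives
$$\mathbb E\,\Gamma(a+V)\le\varphi(a)-\mathbb E\,\varphi(a+V)+O(\varrho/n^2).$$

Fix a smooth, compactly supported $\vartheta\ge0$ that equals $1$ on $[-1,1]^d$. Multiply by $\vartheta(a/n)$ and sum over $a\in\mathbb Z^d$:
$$\frac1d\sum_k\Gamma_k\le\sum_a\varphi(a)\Big[\vartheta\big(\tfrac an\big)-\mathbb E\,\vartheta\big(\tfrac{a-V}n\big)\Big]+O(n^{d-2}\varrho).$$
Each bracket is $O(\varrho/n^2)$ by Taylor's theorem. It vanishes unless $\|a\|=O(n)$, and there $\varphi=O(1)$. The right side is therefore $O(n^{d-2}\varrho)$. ∎

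### A.3 Proof of Proposition 4

Let $X_j$ be the walk, $k_j$ the number of sites visited by time $j$, and $o$ the center of the grid. The conditional mean $b$ of a step is zero in the interior. Everywhere it satisfies $\langle X_j-o,b\rangle=-\frac n2\|b\|_1$. By (3), the process
$$\Phi_{k_j}(X_j)+\sum_{k\le k_j}\Gamma_k+\frac{C\|X_j-o\|^2}{n^2}$$
has conditional expected increments at most $O(n^{-2})$. For $d\ge2$, the expected cover time of the grid is $O(n^d\log^2n)$ (Chandra et al., 1996). Optional stopping gives $\mathbb E\sum_k\Gamma_k=O(n^{d-2}\log^2n)$, and Lemma 7 finishes the proof. ∎

## Appendix B: Proof Details for the Martingale Inequality

We build convex functions backward in time, lowering them by one at some of the targets. A volume argument bounds the total lowering. At each remaining target, the function is steep in all lattice directions outside a proper subspace, and we use induction on dimension.

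### B.1 Auxiliary Lemmas

Let $\mathcal V\subseteq\mathbb R^d$ be a linear subspace of dimension $r\ge1$ containing the targets. Fix positive integers $h_0,\dots,h_{r-1}$ and put $P=\prod_{j<r}\big((r+1)h_j\big)$. Functions, convex conjugates and volumes are taken in $\mathcal V$.

Set $u_{K+1}(y)=\epsilon\|y\|^2$. For $k=K,\dots,1$ let
$$C_k=\{p:\ u_{k+1}^*(p)\le\langle p,a_k\rangle-u_{k+1}(a_k)+1\}.$$
If $\operatorname{vol}C_k>P$, call $k$ *skipped* and set $u_k=u_{k+1}$. Otherwise call $k$ *charged*, and define the convex function $u_k$ by
$$u_k^*(p)=\max\{u_{k+1}^*(p),\ \langle p,a_k\rangle-u_{k+1}(a_k)+1\}.$$

Each $C_k$ is convex, and it is compact because $u_{k+1}^*(p)\ge\|p\|^2/(4\epsilon)$. For charged $k$, Fenchel's inequality gives
$$0\le u_k^*-u_{k+1}^*\le\mathbf 1_{C_k},\qquad u_{k+1}-1\le u_k\le u_{k+1},\qquad u_k(a_k)=u_{k+1}(a_k)-1.\tag{4}$$

**Lemma 8.** The number $T=\sup_y\,(\epsilon\|y\|^2-u_1(y))$ is $O(\epsilon^{-r}P)$, with a constant depending only on $r$.

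*Proof.* By (4), $T\le K$. We may assume $T\ge1$. Choose $y_0$ with $u_1(y_0)\le\epsilon\|y_0\|^2-T/2$. Then
$$u_1^*(p)-u_{K+1}^*(p)\ge T/2-\epsilon\|y_0-p/(2\epsilon)\|^2 .$$
This is at least $T/4$ on the ball $\mathcal B$ with center $2\epsilon y_0$ and radius $\sqrt{\epsilon T}$.

If $k$ is charged and $p\in C_k$, then
$$\frac{\|p\|^2}{4\epsilon}\le\langle p,a_k\rangle-u_k(a_k)\le\langle p,a_k\rangle-\epsilon\|a_k\|^2+T.$$
Equivalently, $\|a_k-p/(2\epsilon)\|\le\sqrt{T/\epsilon}$. So $C_k$ can meet $\mathcal B$ only if $\|a_k-y_0\|\le\frac32\sqrt{T/\epsilon}$. The targets are at mutual distance at least one, so at most $(4\sqrt{T/\epsilon})^r$ indices qualify.

Integrate the first inequality of (4) over $\mathcal B$ and sum over charged $k$. With $\omega_r$ the volume of the unit ball,
$$\frac T4\,\omega_r(\epsilon T)^{r/2}\le4^r(T/\epsilon)^{r/2}P .$$
The claim follows. ∎

For skipped $k$, define the norm $\|v\|_k=\max_{p,p'\in C_k}\langle p-p',v\rangle$. Let $\bar p_k$ be the centroid of $C_k$.

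**Lemma 9.** Let $k$ be skipped.

(a) For some $j=j(k)<r$, the integer vectors $v\in\mathcal V$ with $\|v\|_k\le(r+1)h_j$ span a space of dimension at most $j$.

(b) For all $v\in\mathcal V$, we have $u_k(a_k+v)\ge u_k(a_k)-1+\langle\bar p_k,v\rangle+\|v\|_k/(r+1)$.

*Proof.* If (a) fails, we can successively choose independent integer vectors $v_0,\dots,v_{r-1}$ with $\|v_j\|_k\le(r+1)h_j$. The map $p\mapsto(\langle p,v_j\rangle)_j$ sends $C_k$ into a box of volume at most $P$. It multiplies volume by the square root of the Gram determinant of the $v_j$. That determinant is a positive integer. Hence $\operatorname{vol}C_k\le P$, a contradiction.

For (b), every $p\in C_k$ satisfies $u_k(a_k+v)\ge u_k(a_k)-1+\langle p,v\rangle$. The centroid of a convex body in dimension $r$ lies at distance at least $1/(r+1)$ of the width from each supporting hyperplane (Bonnesen and Fenchel, 1934). Thus $\max_{p\in C_k}\langle p-\bar p_k,v\rangle\ge\|v\|_k/(r+1)$. ∎

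### B.2 Proof of Theorem 5

Call $k$ a *hit* if $X_k=a_k$, and write $Q=\mathbb E\|X_K-X_1\|^2$. We prove the bound $\epsilon Q+A_r\epsilon^{1-2^r}$ for targets in an affine subspace of dimension $r$, by induction on $r$. For $r=0$ there is at most one target, so $A_0=1$ works.

Let $r\ge1$. Translate by $-a_1$ so that the subspace is a linear space $\mathcal V$. Projecting the martingale onto $\mathcal V$ loses no hit and does not increase $Q$. So assume it takes values in $\mathcal V$. Apply the construction of B.1 with
$$h_j=\lceil2A_j\epsilon^{1-2^j}+2\rceil .$$
Since $\sum_{j<r}(1-2^j)=r+1-2^r$, Lemma 8 gives $T=O(\epsilon^{1-2^r})$.

*Charged hits.* Put $X_{K+1}=X_K$ and $Y_k=u_k(X_k)$. By convexity and (4), $Y$ is a submartingale. Its conditional expected increment at a charged hit is at least one. So the expected number of charged hits is at most
$$\mathbb E(Y_{K+1}-Y_1)\le\epsilon Q+T.\tag{5}$$

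*Skipped hits.* We cover these by disjoint blocks of time. A block starts at the first skipped hit $\sigma$ not yet covered. Let $j=j(\sigma)$. Call a target $a_k$ with $k\ge\sigma$ *near* if $\|a_k-a_\sigma\|_\sigma\le(r+1)h_j$, and *far* otherwise. The block ends at the first time $\tau\ge\sigma$ at which one of the following holds:

- a far target is hit;
- the block contains $h_j$ hits;
- $\tau=K$.

Both $\sigma$ and $\tau$ are stopping times, and the block contains at most $h_j$ hits.

Condition on the past at time $\sigma$. From $u_\tau\ge u_\sigma$, Lemma 9(b) and optional stopping,
$$h_j\Pr(\text{the block ends with a far hit})\le\mathbb E(Y_\tau-Y_\sigma)+1 .$$
By Lemma 9(a), the near targets lie in an affine subspace of dimension $j<r$. They are determined by $\sigma$. Apply the induction hypothesis to $X_{k\wedge\tau}$, sampled at their indices:
$$h_j\Pr(\text{the block has }h_j\text{ near hits})\le\epsilon\,\mathbb E\|X_\tau-X_\sigma\|^2+A_j\epsilon^{1-2^j}.$$
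One of these two events occurs, or $\tau=K$. Since $1+A_j\epsilon^{1-2^j}\le h_j/2$, we obtain
$$\frac{h_j}2\le\mathbb E\big[Y_\tau-Y_\sigma+\epsilon\|X_\tau-X_\sigma\|^2+h_j\mathbf 1_{\{\tau=K\}}\big].$$

Now sum over blocks and take expectations. The blocks are disjoint intervals between stopping times. So the increments of the submartingale $Y$ contribute at most (5), and the squared increments of $X$ contribute at most $Q$. At most one block ends at $K$. The expected number of skipped hits is therefore at most $4\epsilon Q+2T+2\max_jh_j$.

In total there are at most $5\epsilon Q+O(\epsilon^{1-2^r})$ hits in expectation. Replacing $\epsilon$ by $\epsilon/5$ completes the induction. ∎

## Appendix C: Proof Details for the Lower Bound

In this appendix, $C$ and $O(\cdot)$ depend only on $m$. The all-ones vector is $\mathbf 1$.

### C.1 Auxiliary Lemmas

**Lemma 10.** For every ordering there are vectors $b^1,\dots,b^K\in[4,8]^m$ and a number $t=\Theta(n^{-2+2^{1-d}})$, with $t\le1$, such that
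$$\langle w^k,b^j-b^k\rangle\ge t+\|w^j-w^k\|^2\qquad(j<k).\tag{6}$$

*Proof.* Let $\Omega=[-n,2n]^d$. For $y\in\Omega$, let $W_k(y)$ be the supremum of $\mathbb E\#\{l\ge k:X_l=a_l\}$ over finite $\Omega$-valued martingales $X_k,\dots,X_K$ with mean $y$. Put $W_{K+1}=0$.

Mixing martingales shows that $W_k$ is concave. Taking $X_k$ constant shows that $W_k\ge W_{k+1}$ and $W_k(a_k)\ge W_{k+1}(a_k)+1$. By Theorem 5,
$$0\le W_k\le T_*:=(9d+A_d)\,n^{2-2^{1-d}}.$$

Let $\ell_k$ be an affine majorant of $W_{k+1}$ that touches it at the interior point $a_k$. For $j<k$,
$$\ell_j(a_k)\ge W_{j+1}(a_k)\ge W_k(a_k)\ge\ell_k(a_k)+1.$$
If $y\in[0,n]^d$, then $2a_k-y\in\Omega$. As $\ell_k\ge0$ on $\Omega$, it follows that $0\le\ell_k(y)\le2T_*$.

So, as a function of the preference, $\ell_k/(2T_*)$ has the form $\langle w,\tilde b^k\rangle$ with $\tilde b^k\in[0,1]^m$. Take $t=1/(2T_*)$ and $b^k=\tilde b^k-2w^k+(\|w^k\|^2+6)\mathbf 1$. The added terms contribute exactly $\|w^j-w^k\|^2$ to the left side of (6). ∎

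Lemma 10 concerns weighted sums, and we must transfer it to STCH. Our objectives will be $f=\kappa Z$ for a small constant $\kappa$. With $\nu=\mu\kappa$,
$$F_w=\frac{\log m}\mu+\frac\kappa m\Sigma(w,Z),\qquad\Sigma(w,Z)=\frac m\nu\log\Big(\frac1m\sum_ie^{\nu w_iZ_i}\Big).$$
Write $\lambda(w,Z)$ for the normalized weights. Then $\nabla_Z\Sigma=\varsigma\lambda$ with $0<\varsigma\le m$.

**Lemma 11.** For all $\nu$ below a constant depending on $m$, the following hold.

(a) For $w,w'\in\Delta_{m-1}$ and $Z\in[0,14]^m$,
$$\langle\lambda(w,Z)-\lambda(w',Z),w-w'\rangle\ge\tfrac12\|w-w'\|^2.$$

(b) There is a smooth map $\mathcal F:\Delta_{m-1}\times\mathbb R^m\to\mathbb R^m$ such that $\mathcal F(s,b)-b$ and its first two derivatives are $O(\nu)$. For $w,s\in\Delta_{m-1}$ and $b\in[0,13]^m$, the function
$$D=\Sigma(w,\mathcal F(s,b))-\langle w,b\rangle$$
satisfies $\|\nabla_sD\|\le C\nu\|w-s\|$ and $\|\nabla_bD\|\le C\nu\|w-s\|^2$. Derivatives in $s$ are taken along the simplex.

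*Proof.* Both $\lambda$ and $\Sigma$ extend smoothly to $\nu=0$, where they equal $w$ and $\langle w,Z\rangle$. So $\lambda(w,Z)-w$ is $O(\nu)$-Lipschitz in $w$ on the stated set, which gives (a).

For (b), put
$$\mathcal T(s,Z)=\nabla_w\Sigma(s,Z)+\big(\Sigma(s,Z)-\langle s,\nabla_w\Sigma(s,Z)\rangle\big)\mathbf 1 .$$
On the simplex, $w\mapsto\langle w,\mathcal T(s,Z)\rangle$ is the tangent to $\Sigma(\cdot,Z)$ at $s$. At $\nu=0$ we have $\mathcal T(s,Z)=Z$.

Let $\nu$ be small and $b\in[-1,14]^m$. By contraction, the equation $\mathcal T(s,Z)=b$ has a unique solution within distance one of $b$. By the implicit function theorem it is smooth in $(\nu,s,b)$, and it equals $b$ at $\nu=0$. Define $\mathcal F-b$ as $Z-b$ times a cutoff in $b$ that equals one on $[0,13]^m$ and is supported in $(-1,14)^m$.

For $b\in[0,13]^m$, the function $D$ is the first-order Taylor remainder of $\Sigma(\cdot,\mathcal F(s,b))$ at $s$. Since $\nabla_w^2\Sigma$ vanishes at $\nu=0$, we have $D=\nu(w-s)^\top M(w-s)$ with $M$ smooth in $(\nu,w,s,b)$. Differentiating gives both bounds. ∎

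**Lemma 12 (Carmon et al., 2020; constants as in Arjevani et al., 2023, Lemma 2).** For each $N\ge1$ there is a smooth $\Lambda_N:\mathbb R^N\to\mathbb R$ with
$$|\Lambda_N|\le12N,\qquad\|\nabla\Lambda_N\|\le23\sqrt N,\qquad\|\nabla^2\Lambda_N\|\le152.$$
If $\xi$ is supported on the first $j$ coordinates, then $\nabla\Lambda_N(\xi)$ is supported on the first $j+1$. If $\xi_N=0$, then $\|\nabla\Lambda_N(\xi)\|>1$.

The bound on $|\Lambda_N|$ holds because their function is a sum of $N$ terms, each at most $e\sqrt{2\pi e}<12$ in absolute value.

### C.2 The Hard Instance

The instance has one branch per preference. Branch $l\ge2$ consists of $l-1$ locks in series, then a switch, then a copy of $\Lambda_N$. Its $j$-th lock is invisible to the gradient of stage $j$, so the switch cannot be reached before stage $l$. The switch replaces the contribution of all earlier branches by that of branch $l$.

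**Scalar functions.** Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $G\ge0$ is nonincreasing, $G'(0)=0$, and $G'\le-1$ on $(-\infty,-\frac12]\cup[\frac12,1]$.
- $E\ge-3$, and $E(\tau)=\tau$ for $\tau\ge-2$.
- $\chi$ is even and nonincreasing on $[0,\infty)$. It equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$.
- $\Theta$ is even and concave, $\Theta(0)=0$, and $\Theta'=-\frac12$ on $[1,\infty)$.

**Parameters.** Take $t$ and $b^k$ from Lemma 10. Let $\kappa$ be small in terms of $m,L,\mu$, and let $c_1$ be small in terms of $m$. Set
$$\varepsilon=\frac{\varepsilon_s}\kappa,\qquad\delta^2=\max\Big\{4\gamma,\frac3{\gamma\kappa^2}\Big\}\varepsilon_c,\qquad\bar h=\frac t{3m},\qquad N=\Big\lfloor\frac{\bar h}{(30\delta\varepsilon)^2}\Big\rfloor,$$
$$\eta_0=\frac1{2K^2G(-1/2)},\qquad\eta_1=\frac{c_1}{K^2n^2}.$$
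For small $c_0$ we have $\delta\le1$, $\varepsilon\le0.1$, $N\ge1$, and
$$K\varepsilon<\frac{\eta_1}{4n^2}\le\frac{\eta_0}2.\tag{7}$$
The integer $N$ has the size claimed in Theorem 2.

**Variables.** The variable $y$ is a scalar. The vector $x$ consists of a scalar $u$, blocks $\xi^1,\dots,\xi^K\in\mathbb R^N$, and coordinates $x_{jl}$ for $2\le l\le K$ and $1\le j\le l$. Write $v_{jl}=x_{jl}/K$. Those with $j<l$ are the locks, and $v_{ll}$ is the switch.

With the conventions $\psi(v_{0l})=\psi(v_{11})=1$, define
$$\pi_k=\psi(v_{kk})\prod_{l>k}(1-\psi(v_{ll})),\qquad \phi_{jl}=\psi(v_{j-1,l})\sin v_{jl}.$$
The $\pi_k$ are nonnegative and sum to one.

**Lower level.** Let
$$h(\xi)=\frac{\bar h}{24N}\Big[\Lambda_N\Big(\frac{\xi}{\delta\sqrt{\bar h/N}}\Big)-12N\Big],\qquad H(x)=\sum_k\pi_kh(\xi^k).$$
Both take values in $[-\bar h,0]$. By Lemma 12,
$$\|\nabla h\|\le1/\delta,\qquad\|\nabla^2h\|\le7/\delta^2,\qquad\|\nabla h(\xi)\|>\tfrac54\varepsilon\ \text{ if }\xi_N=0.\tag{8}$$
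Define
$$\rho(x,y)=y-u+\delta\,\Theta(y/\delta)-\chi(y/\delta)H(x)+H(0),\qquad g(x,y)=\kappa\delta\int_0^y\rho(x,y')\,dy'.$$
Since $H\le0$,
$$\partial_y\rho\le\tfrac12\ \text{ for }y\ge\delta,\qquad\partial_y\rho\ge\tfrac32\ \text{ for }y\le-\delta.\tag{9}$$

**Upper level.** Put
$$s=\sum_k\pi_kw^k,\qquad b=\sum_k\pi_kb^k+\Big[E(y-u)+\eta_0\sum_{j,l}G(v_{jl})-\eta_1\sum_{l\ge2}\phi_{ll}\Big]\mathbf 1 .$$
For $j<l$ let
$$\beta_{jl}(Z)=w^l-w^j-\langle\lambda(w^j,Z),w^l-w^j\rangle\mathbf 1 .$$
This vector is orthogonal to $\lambda(w^j,Z)$. Finally, define
$$Z^0=\mathcal F(s,b),\qquad Z^j=Z^{j-1}-\eta_1\sum_{l>j}\phi_{jl}\,\beta_{jl}(Z^{j-1})\quad(1\le j<K),\qquad f=\kappa Z^{K-1}.$$
We call the step from $Z^{j-1}$ to $Z^j$ *layer $j$*.

Each layer adds a term that is $O(\eta_1K)$, as are its partial derivatives of orders one and two. There are fewer than $K$ layers. For $i\le j$, the chain rule and the discrete Gronwall inequality therefore give
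$$Z^j-Z^i\text{ and its first and second partial derivatives in }(Z^i,v)\text{ are }O(\eta_1K^2)=O(c_1/n^2).\tag{10}$$

**Lemma 13.** The instance satisfies Assumptions 1–3, and $g(x,\cdot)$ is coercive.

*Proof.* We have $b\ge\frac12\mathbf 1$, so $f>0$ by Lemma 11(b) and (10). Also $f(0)=O(\kappa)$.

A $\pi$-average of bounded vectors is bounded and is affine in each $\psi(v_{ll})\in[0,1]$. So each of its first and second partial derivatives in $v$ is $O(1)$. With Lemma 11(b) and (10), every first and second partial derivative of $Z^{K-1}$ in $(v,u,y)$ is $O(1)$. There are at most $K^2$ coordinates $x_{jl}$, and each derivative in one of them carries a factor $1/K$. Hence $\nabla f_i$ and the Frobenius norm of $\nabla^2f_i$ are $O(\kappa)$.

The same reasoning and (8) give $\|\nabla H\|=O(1/\delta)$ and $\|\nabla^2H\|=O(1/\delta^2)$. The only term of $g$ involving $H(x)$ is $-\kappa\delta^2H(x)\int_0^{y/\delta}\chi$. Its Hessian is $O(\kappa)$, and so is that of the other terms. A small $\kappa$ now gives Assumptions 1–2.

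Finally, $\rho(0,0)=0$, and $\partial_y\rho\ge\frac12$ for $|y|\ge3\delta$. ∎

Call a coordinate *closed in stage $k$* if it is an $x_{jl}$ with $j\ge k$ and $l>k$, or if it belongs to a block $\xi^l$ with $l>k$. This set shrinks as $k$ grows. A point is *$k$-admissible* if all these coordinates are zero.

**Lemma 14.** At a $k$-admissible point, $\nabla F_{w^k}$ and $\nabla g$ vanish in every coordinate closed in stage $k$.

*Proof.* For $l>k$ we have $\pi_l=0$, which settles $\xi^l$.

Let $x_{jl}$ be closed. Since $G'(0)=\psi'(0)=0$, it acts to first order only through the factor $\sin v_{jl}$ of $\phi_{jl}$. This factor does not occur in $g$. If $j>k$, then $x_{j-1,l}$ is also closed, so the other factor of $\phi_{jl}$ is zero.

Suppose $j=k$. At the given point, layers $k,\dots,K-1$ are identity maps, so $Z^{K-1}=Z^{k-1}$. The layers after $k$ remain identity maps when $v_{kl}$ varies. Thus $\partial f/\partial v_{kl}$ is a multiple of $\beta_{kl}(Z^{K-1})$, which is orthogonal to $\lambda(w^k,Z^{K-1})$. ∎

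**Lemma 15.** If a $k$-admissible point is $(\varepsilon_c,\varepsilon_s)$-stationary for $w^k$, then $\xi^k_N\ne0$.

*Proof.* By (2) and the choice of $\delta$, we have $|\rho(z)|\le1$ and $|y-\theta^*|\le\delta$. The first bound implies $y-u\ge-2$, so $E'(y-u)=1$.

Let a bar denote the average over the segment from $(x,\theta^*)$ to $(x,y)$. By (2), $\nabla q=\kappa\delta(y-\theta^*)\overline{\nabla\rho}$. With $\lambda=\lambda(w^k,Z^{K-1})$, stationarity gives a real number $\omega$ such that
$$\mathbf e=\sum_i\lambda_i\nabla Z_i^{K-1}+\omega\,\overline{\nabla\rho}\qquad\text{has}\qquad\|\mathbf e\|\le\varepsilon .$$

Put $\tilde\lambda^j=(\partial Z^{K-1}/\partial Z^j)^\top\lambda$. By (10), for all $i$ and $j$,
$$\|\tilde\lambda^j-\lambda(w^k,Z^i)\|=O(c_1/n^2).\tag{11}$$
In particular, $A=\langle\tilde\lambda^0,(\partial_b\mathcal F)\mathbf 1\rangle$ lies in $[0.9,1.1]$.

*Step 1: the multiplier and the position of $y$.* The $u$-component of $\mathbf e$ is $-A-\omega$, so $0.8\le|\omega|\le1.2$. The $y$-component is $A+\omega\overline{\partial_y\rho}$. Adding the two gives $|\overline{\partial_y\rho}-1|\le\frac14$.

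By (9), the interval between $\theta^*$ and $y$ must meet $(-\delta,\delta)$. It therefore lies in $[-2\delta,2\delta]$, where $\chi(\cdot/\delta)=1$. So $\overline{\nabla\rho}$ equals $-\nabla H$ in all coordinates other than $u$ and $y$. Also $y-u\le3$.

*Step 2: no lock or switch is very negative.* Let $e_{jl}$ be $K$ times the $x_{jl}$-component of $\mathbf e$, so that $|e_{jl}|\le K\varepsilon$. It is the sum of the following terms:

- the term $A\eta_0G'(v_{jl})\le0$;
- a term of size $O(\eta_1)$ from $\phi_{jl}$;
- if $j<l$, a term of size $O(\eta_1)$ from $\phi_{j+1,l}$;
- if $j=l$, a *switching term* from the weights $\pi$.

The last two carry the factor $\psi'(v_{jl})$. If $v_{jl}\le-\frac12$, then $e_{jl}\le-0.9\eta_0+O(\eta_1)\le-\eta_0/2$, contrary to (7). So every $v_{jl}$ exceeds $-\frac12$. It follows that $b\in[\frac12,12]^m$ and that every $Z^j$ lies in $[0,14]^m$. Lemma 11 applies.

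*Step 3: for $k\ge2$, the switching term of $e_{kk}$ is nonpositive.* Write $\psi=\psi(v_{kk})$. By admissibility,
$$\Big(s,\sum_l\pi_lb^l,H\Big)=(1-\psi)(s',b',H')+\psi\,\big(w^k,b^k,h(\xi^k)\big).$$
Here $(s',b',H')$ is a convex combination of the triples $(w^j,b^j,h(\xi^j))$ with $j<k$, and it does not depend on $v_{kk}$.

Let $\dot Z=O(1)$ be the derivative of $\mathcal F$ at $(s,b)$ in the direction $(w^k-s',\,b^k-b')$. Use Lemma 11(b), the bound $\|w^k-s\|\le\|w^k-s'\|$, and (6) with Jensen's inequality. For small $\nu$,
$$\langle\nabla_Z\Sigma(w^k,Z^0),\dot Z\rangle\le-t-\|w^k-s'\|^2+C\nu\|w^k-s'\|^2\le-t .$$
Hence $\langle\lambda(w^k,Z^0),\dot Z\rangle\le-t/m$. The switching term is $\psi'(v_{kk})\ge0$ times
$$\langle\tilde\lambda^0,\dot Z\rangle-\omega\big(h(\xi^k)-H'\big)\le-\frac tm+O\Big(\frac{c_1}{n^2}\Big)+1.2\,\bar h,$$
where we used (11). This is negative for small $c_1$, because $\bar h=t/(3m)$ and $t=\Omega(n^{-2})$.

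*Step 4: $\pi_k=1$.* For $k=1$ this follows from admissibility. Let $k\ge2$, and suppose some $j\le k$ has $v_{jk}\le1$. Take the least such $j$, so that $\psi(v_{j-1,k})=1$.

If $v_{jk}\in[\frac12,1]$, Steps 2 and 3 give $e_{jk}\le-\eta_0/2$, contrary to (7).

Otherwise $|v_{jk}|<\frac12$, so $\psi'(v_{jk})=0$ and $\cos v_{jk}>\frac12$. If $j=k$, then $e_{kk}\le-A\eta_1\cos v_{kk}$. If $j<k$, then
$$e_{jk}\le-\eta_1\cos(v_{jk})\,\langle\tilde\lambda^j,\beta_{jk}(Z^{j-1})\rangle .$$
By (11), Lemma 11(a) and $\|w^k-w^j\|^2\ge2/n^2$, the inner product is at least
$$\big\langle\lambda(w^k,Z^{j-1})-\lambda(w^j,Z^{j-1}),\,w^k-w^j\big\rangle-O(c_1/n^2)\ge\frac1{2n^2}.$$
In both cases $e_{jk}\le-\eta_1/(4n^2)$, again contrary to (7). Thus $v_{kk}>1$, and $\pi_k=1$.

*Step 5: the chain.* The $\xi^k$-block of $\mathbf e$ is now $-\omega\nabla h(\xi^k)$. If $\xi^k_N=0$, its norm exceeds $0.8\cdot\frac54\varepsilon=\varepsilon$ by (8). This is impossible. ∎

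### C.3 Proof of Theorem 2

(i) By Lemma 14 and induction over the queries, no coordinate closed in stage $k$ appears in a gradient returned during stages $1,\dots,k$. So all queries and the output of stage $k$ are $k$-admissible.

No coordinate of $\xi^k$ has appeared when stage $k$ begins. By Lemma 12, each query reveals at most one more of them, in order. After fewer than $N$ queries the output has $\xi^k_N=0$, and by Lemma 15 it is not correct.

(ii) We use the rotation argument of Carmon et al. (2020). Give the method the instance $f(O^\top x,y)$, $g(O^\top x,y)$. Here $O$ has orthonormal columns and $KN+K$ more rows than columns. This preserves Assumptions 1–3, the gap and the residual.

Choose the column for a coordinate only when that coordinate first appears in a gradient. Take it orthogonal to all earlier columns and to the $x$-parts of all queries and outputs so far. Stop when the method finishes or has made $KN$ queries, and choose the remaining columns in the same way.

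All answers are consistent with the final matrix $O$. The points $(O^\top x,y)$ form a zero-respecting run on the original instance. If the method finished with fewer than $KN$ queries, some stage used fewer than $N$, and its output is incorrect by (i). ∎
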